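# Which Frozen Features Minimize the Test Error? An Exact Lower Bound for All Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Dobriban (2021) computed the limiting test error, and its ANOVA decomposition, for a two-layer linear network with a frozen orthogonal first layer and a second layer fit by ridge regression. We show that no other frozen representation of the same width improves on their optimally tuned network. For a random linear target in the proportional limit, their formula is a lower bound for every measurable feature map and every quadratic penalty. The features need not satisfy any smoothness, moment or concentration condition. For a general input covariance we obtain an explicit bound, which the leading principal components attain for Gaussian inputs.

For isotropic Gaussian inputs, the excess error of a frozen network is asymptotically its squared distance from a linear orthogonal network. Hence all nearly optimal rotation-invariant architectures have the same variance components. The lower bound extends to a fixed number of gradient steps, and it fails for unrestricted training rules.

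## 1 Introduction

Many predictors are built by freezing a representation and fitting a linear readout on top of it. Examples include random feature models and deep networks with only the last layer trained. Exact test errors are known for a growing list of such representations, but they are computed one architecture at a time.

Lin and Dobriban (2021) analyzed a particularly simple one: an orthogonal projection from $d$ to $p$ dimensions, followed by ridge regression. They found its test error and split the variance into the effects of samples, label noise and initialization. For Gaussian inputs, they also proved that no other training rule does better with this first layer.

We study the other half of the optimality question. Keep ridge regression and the width $p$, but allow any depth, activation and initialization. How far can the error be lowered?

We prove that it cannot be lowered. Two natural arguments fail to show this. An information-theoretic argument fails because a single nonlinear feature can encode the whole input (Section 3.2). Replacing the features by Gaussian ones with the same second moments fails because this can overestimate the error (Appendix A). We use instead an algebraic property of ridge regression: adding a sample changes the fit by a multiple of that sample's own prediction error.

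### 1.1 Related Works

Exact asymptotics for random features were obtained by Mei and Montanari (2022), by Adlam and Pennington (2020), who also give an ANOVA decomposition, and for deep models by Schröder et al. (2023). Defilippis et al. (2024) treat general features under a concentration assumption. Wen et al. (2025) exhibit a failure of Gaussian equivalence in a different scaling.

Closest to our question, Wang and Bento (2023) optimize the activation within the Mei–Montanari model and find regimes in which a linear one is best. Zhu et al. (1998) identify the leading eigenfunctions as the best finite basis for Gaussian process regression with many samples. We optimize over all feature maps, at sample sizes where estimation error matters as much as approximation error.

Several lower bounds hold for general features. Dimension arguments (Barron, 1993; Kamath et al., 2020; Hsu, 2025) give a test error of at least $\sigma^2+\alpha^2(1-\min(p,n)/d)$ in our isotropic model. Holzmüller (2021) and Mourtada (2022) bound the error caused by label noise in least squares. Ghosh and Belkin (2022) treat predictors that overfit, and Cesa-Bianchi et al. (2015) give worst-case bounds for low-rank kernels. These bounds do not include the cost of estimating the readout in the presence of the signal that the features miss. That cost is needed for the exact answer.

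Our proof borrows several tools. Sums over self-avoiding paths appear in Hopkins and Steurer (2017), and dual certificates for estimation lower bounds in Sohn and Wein (2025). We decouple the paths by color coding (Alon et al., 1995). Our recursion resembles the state evolution bounds of Celentano et al. (2020), where the algorithm acts on a Gaussian design itself. Lemma 14 is a form of the $L^1$ Poincaré inequalities of Talagrand (1993) and Bobkov and Götze (1999). We prove it by the semigroup method of Ledoux (1994).

### 1.2 Our Contributions

1. We find the smallest limiting test error of ridge regression over all frozen feature maps of width $p$ (Theorem 2). The lower bound allows non-Gaussian inputs and a general covariance.
2. For isotropic Gaussian inputs, we prove a Pythagorean identity for the excess error (Theorem 3). It controls the bias and all seven variance components at once (Corollary 4).
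3. We extend the lower bound to gradient descent and to combinations of ridge fits (Theorem 6). We also find the strictly smaller optimum for unrestricted training rules (Proposition 7).

### 1.3 Highlights and Implications

**An exact width requirement.** For isotropic inputs, a frozen ridge network with limiting test error $E$ must satisfy
$$\lim p/d\ \ge\ (\alpha^2+\sigma^2-E)(\alpha^2+\delta E)/\alpha^4 .$$
Here $\alpha^2$ is the signal strength, $\sigma^2$ is the noise variance and $\delta=\lim d/n$. Depth and nonlinearity cannot replace any of this width.

**Dimension counting can be far off.** Take $n=d$, $\alpha=1$ and small noise. Dimension arguments give an error of at least $1-p/d$, while the true optimum is $\sqrt{1-p/d}$. At $p=0.99d$ these differ by a factor of ten.

## 2 The Optimal Test Error of a Frozen Network

### 2.1 Setup

We observe $n$ pairs $(x_i,y_i)$ with
$$y_i=x_i^\top\theta+\varepsilon_i,\qquad \theta\sim\mathcal N(0,\alpha^2I_d/d),\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2).$$
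The inputs, the noise variables and $\theta$ are independent, and $\alpha,\sigma>0$ are fixed. We take $x_i=\Sigma^{1/2}\tilde x_i$. The entries of $\tilde x_i$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. The eigenvalues of $\Sigma$ are bounded away from zero and infinity. As $d\to\infty$, we assume $p/d\to\pi\in(0,1]$ with $p\le d$, and $d/n\to\delta\in(0,\infty)$.

A *frozen ridge network* consists of a measurable map $\phi:\mathbb R^d\to\mathbb R^p$ and a matrix $\Lambda\succeq0$. Let $\Phi$ have rows $\phi(x_i)^\top$, and let $Y$ be the label vector. The prediction is
$$\hat f(x)=\phi(x)^\top(\Phi^\top\Phi+\Lambda)^{+}\Phi^\top Y.\tag{1}$$
The pseudoinverse lets us include minimum-norm least squares. We call $(\phi,\Lambda)$ the initialization. It may depend on $n,\Sigma,\alpha,\sigma$, and it may be random, independently of $\theta$ and the data. For a new pair $(x_0,y_0)$, the test error is $\mathrm{MSE}(\hat f)=\mathbb E(y_0-\hat f(x_0))^2$, averaged over all randomness.

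For $WW^\top=I_p$, let $\hat f_W$ be the network with $\phi(x)=Wx$ and $\Lambda=n\lambda^*I_p$, where $\lambda^*=\delta(1-\pi+\sigma^2/\alpha^2)$. Suppose that $\Sigma=I$, that $W$ is Haar distributed, and that the entries have a finite moment of order above eight. Lin and Dobriban (2021, Corollary 3 and Section 2.2.4) prove that $\mathrm{MSE}(\hat f_W)$ then converges to
$$R(\pi,\delta)=\sigma^2+\alpha^2\,\frac{2\delta-c_0+\sqrt{c_0^2-4\pi\delta}}{2\delta},\qquad c_0=1+\delta\Big(1+\frac{\sigma^2}{\alpha^2}\Big).\tag{2}$$

### 2.2 The Main Result

**Definition 1 (Optimal error).** Let $t_1\ge\dots\ge t_d$ be the eigenvalues of $S=\alpha^2\Sigma/d$. We define $R_d$ as the positive solution of
$$R=\sigma^2+\sum_{k=1}^d t_k-\sum_{k=1}^p\frac{t_k^2}{t_k+R/n}.\tag{3}$$

The right side is increasing, concave and bounded in $R$, and it is at least $\sigma^2$. So the solution exists and is unique. When $\Sigma=I$, equation (3) is quadratic and $R_d\to R(\pi,\delta)$.

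**Theorem 2 (Linear features are optimal).** *Every sequence of frozen ridge networks satisfies*
$$\liminf_{d\to\infty}\,\big[\mathrm{MSE}(\hat f)-R_d\big]\ge0.$$
*For Gaussian inputs, the difference tends to zero if $\phi(x)$ lists the coordinates of $x$ along $p$ leading eigenvectors of $\Sigma$ and $\Lambda=(d/\alpha^2)(\sigma^2+\sum_{k>p}t_k)I_p$.*

Together with (2), this shows that the tuned linear orthogonal network is optimal for every input distribution allowed by Lin and Dobriban.

**Remark.** Equation (3) has a simple heuristic. The mean prediction can respond to only $p$ directions of $\theta$. A sample informs the fit only through its residual, whose variance is the test error $R$. Direction $k$ is therefore observed with signal $t_k$ and noise $R/n$, and at most $t_k^2/(t_k+R/n)$ of its variance can be explained. The proof must deal with the fact that, for arbitrary features, residuals are dependent and their size varies with the inputs.

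### 2.3 Consequences for the Variance Components

**Theorem 3 (Excess error is a squared distance).** *Let the inputs be $\mathcal N(0,I_d)$, and let $\hat f$ be a sequence of frozen ridge networks with bounded test error. There is a matrix $W$ with $WW^\top=I_p$, depending only on the initialization and auxiliary randomness, such that*
$$\mathrm{MSE}(\hat f)=R(\pi,\delta)+\mathbb E\big(\hat f(x_0)-\hat f_W(x_0)\big)^2+o(1).$$

We recall the ANOVA decomposition. Write $s,l,i$ for the training inputs, the training label noise and the initialization. Let $\mathbb E_s,\mathbb E_l,\mathbb E_i$ average over them. For $a\subset\{s,l,i\}$, put
$$\Pi_a=\prod_{j\in a}(I-\mathbb E_j)\prod_{j\notin a}\mathbb E_j,\qquad V_a=\mathbb E\big[\Pi_a(\hat f(x_0)-x_0^\top\theta)\big]^2 .$$
Then $V_\emptyset$ is the squared bias, and the other seven terms sum to the variance. Let $V_a^*$ be their limits for $\hat f_W$ with Haar $W$. These are given explicitly by Lin and Dobriban (2021, Theorem 2 and Corollary 3).

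Call the initialization *rotation invariant* if $(\phi\circ O,\Lambda)$ has the same law for every orthogonal $O$. This covers networks of any depth whose first weight matrix is i.i.d. Gaussian or Haar and independent of the rest.

**Corollary 4 (The variance components are forced).** *In Theorem 3, if the initialization is rotation invariant, then*
$$\sum_{a\subset\{s,l,i\}}\Big(\sqrt{V_a}-\sqrt{V_a^*}\Big)^2\le \mathrm{MSE}(\hat f)-R(\pi,\delta)+o(1).$$

For instance, reducing the sample–initialization interaction from $V_{si}^*$ to $V_{si}^*/4$ raises the total error by at least $V_{si}^*/4$.

## 3 Other Training Rules

### 3.1 Gradient Descent and Combinations of Ridge Fits

**Definition 5 (Residual-driven family).** Fix $L$. For each finite sample set $T$, consider a vector of $L$ predictors
$$\hat f^{\,T}(x)=\sum_{i\in T}M_i^T(x)\mathbf 1\,y_i .$$
Here $\mathbf 1$ is the all-ones vector. The $L\times L$ matrix $M_i^T(x)$ is a fixed measurable function of $x$, $x_i$ and the unordered remaining inputs. The family is *residual-driven* if, for all $B\subset T$,
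$$\hat f^{\,T}(x)=\hat f^{\,T\setminus B}(x)+\sum_{i\in B}M_i^T(x)\big(y_i\mathbf 1-\hat f^{\,T\setminus B}(x_i)\big).\tag{4}$$
It has *width $p$* if each $M_i^T(x)$ depends on $x$ linearly through a single map $\phi(x)\in\mathbb R^p$. We omit the superscript when $T=[n]$.

Ridge regression is the case $L=1$, with $M_i(x)=\phi(x)^\top(\Phi^\top\Phi+\Lambda)^+\phi(x_i)$. For $\Lambda\succ0$, identity (4) follows by subtracting the two sets of normal equations. For singular $\Lambda$, use $\Lambda+\tau I$ and let $\tau\downarrow0$. The limits exist because each training feature vector lies in the range of $\Phi^\top\Phi+\Lambda$. Several penalties on the same features give a family with diagonal $M_i$.

Gradient descent, $\beta_l=\beta_{l-1}+\gamma\Phi^\top(Y-\Phi\beta_{l-1})$ with $\beta_0=0$, gives a family indexed by $0\le l<L$. Subtracting the recursions for $T$ and $T\setminus B$ yields (4), with
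$$M_i(x)_{ll'}=\gamma\,\phi(x)^\top(I-\gamma\Phi^\top\Phi)^{l-1-l'}\phi(x_i)\quad\text{for } l'<l,$$
and all other entries zero. Linear combinations of the iterates give all polynomial spectral filters of the corresponding degree.

**Theorem 6 (Lower bound for residual-driven rules).** *Consider residual-driven families of width $p$, with $L$ fixed, such that*
$$\sup_d\Big[\max_l \mathrm{MSE}(\hat f_l)+\mathbb E\sum_{i=1}^n\|M_i(x_0)\|_F^2\Big]<\infty.\tag{5}$$
*Then $\mathrm{MSE}(\sum_l w_l\hat f_l)\ge R_d-o(1)$ for any bounded deterministic coefficients $w_l$.*

In the examples above, the first term of (5) controls the second. Indeed, the label weights $m_{il}=(M_i(x_0)\mathbf 1)_l$ satisfy $\sigma^2\,\mathbb E\sum_i m_{il}^2\le\mathrm{MSE}(\hat f_l)$. Each nonzero entry of $M_i$ is a label weight or a difference of two of them.

### 3.2 Unrestricted Rules Do Better

**Proposition 7 (Optimum over all training rules).** *Let $\Sigma=I$, with Gaussian or uniform $\pm1$ entries. Allow any predictor $\phi(x)^\top\hat\beta$ in which $\hat\beta$ is a function of $(\phi,\Phi,Y)$. The smallest limiting test error is*
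$$(1-\pi)(\alpha^2+\sigma^2)+\pi R(1,\delta),$$
*which is strictly below $R(\pi,\delta)$ for $\pi<1$. For $\pm1$ entries it is attained with $\phi(x)=Wx$ and Haar $W$.*

For Gaussian inputs, changing only the training rule does not help, by Theorem 8 of Lin and Dobriban (2021). Changing only the features does not help, by Theorem 2. Changing both does. The $\pm1$ case also shows that their Theorem 8 does not extend to all the input laws covered by (2).

**Remark (Scope).** Our proofs require $\sigma>0$ and give no rate of convergence. They do not cover features or penalties chosen from the training data, or a number of gradient steps that grows with $d$. We do not prove that $R_d$ is attained when the inputs are both non-Gaussian and anisotropic.

## Appendix A. Comparison with Gaussian Equivalent Features

Take $x\sim\mathcal N(0,I_d)$, $p=d$ and $\delta\le1/2$. Let $\phi(x)=x$ if the first coordinate of $x$ is positive, and $\phi(x)=0$ otherwise. Then $\mathbb E\phi\phi^\top=\mathbb E\phi x^\top=I/2$.

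Ridge regression uses about $n/2$ active samples. Its fit to these samples is unchanged by flipping the sign of any pair $(x_i,y_i)$, so they act as standard Gaussian samples. With $\Lambda=(d\sigma^2/\alpha^2)I$, the limiting error is $\frac12(\alpha^2+\sigma^2)+\frac12R(1,2\delta)$. This tends to $\alpha^2/2$ as $\sigma\to0$.

The Gaussian features with the same second moments are $(x+x')/2$, where $x'$ is an independent copy of $x$. They give a linear model with signal strength $\alpha^2/2$ and noise variance at least $\alpha^2/2$. By (3), its optimal ridge error is at least $\frac{\alpha^2}{2}(1+\frac{\delta}{1+\delta})$. So the Gaussian equivalent error is not a lower bound in general.

## Appendix B. Proofs

### B.1 Proof of Theorems 2 and 6

Constants $C$ do not depend on $d$, and matrix norms are operator norms unless marked otherwise. Put $z_i=\alpha x_i/\sqrt d$ for $0\le i\le n$, and let $Z$ have rows $z_1^\top,\dots,z_n^\top$. A generic rescaled input $z$ has covariance $S$, whose eigenvalues are of order $1/n$. We use three facts:
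$$\mathbb E\langle u,z\rangle^4\le C\|u\|^4/n^2,\qquad \mathrm{Var}(z^\top Az)\le C\|A\|^2/n,\qquad \|Z\|=O_P(1).\tag{6}$$
The first two follow by expanding in the independent entries. The third follows from Yin et al. (1988): under a finite fourth moment, the largest eigenvalue of $n^{-1}\sum_i\tilde x_i\tilde x_i^\top$ converges to $(1+\sqrt\delta)^2$.

For now let the family be deterministic. Given the inputs, each label and prediction is a linear function of the standard Gaussian vector $(\sqrt d\,\theta/\alpha,\varepsilon_0/\sigma,\dots,\varepsilon_n/\sigma)$. We identify it with its coefficient vector in $\mathcal H=\mathbb R^d\oplus\mathbb R^{n+1}$. Let $\iota_0,\dots,\iota_n$ be the standard basis of the second summand. Then $y_i$ and $\hat f_l(x_0)$ become
$$\mathbf y_i=z_i+\sigma\iota_i,\qquad F_l=\sum_{i=1}^n m_{il}\,\mathbf y_i,$$
and $\mathrm{MSE}(\hat f_l)=\mathbb E\|\mathbf y_0-F_l\|^2$. Let $b_l=\sum_im_{il}z_i$ be the $\mathbb R^d$ part of $F_l$, and let $\bar b_l(z_0)=\mathbb E[b_l\mid z_0]$.

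The width enters only through the following condition.

**(Rank)** For each $v\in\mathbb R^L$ there is a deterministic subspace $U_v\subset\mathbb R^d$, of dimension at most $p$, that contains $\sum_lv_l\bar b_l(z_0)$ almost surely.

**Proposition 8.** *The conclusion of Theorem 6 holds for deterministic residual-driven families that satisfy (5) and (Rank).*

We prove this in Section B.2.

*Proof of Theorem 6.* For a family of width $p$, we have $\sum_lv_lb_l=\Theta\phi(x_0)$, where the $d\times p$ matrix $\Theta$ depends only on the training inputs. The set $\{\varphi:\mathbb E\|\Theta\varphi\|<\infty\}$ is a subspace of $\mathbb R^p$. By (5) it contains $\phi(x_0)$ almost surely. Its image under the linear map $\varphi\mapsto\mathbb E[\Theta\varphi]$ serves as $U_v$.

Proposition 8 applies to every deterministic sequence. It is therefore uniform over families that obey (5) with a given constant. For a random initialization, condition on it. By Markov's inequality, (5) then holds with constant $C/\tau$ with probability at least $1-\tau$. Let $\tau\to0$. ∎

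*Proof of Theorem 2.* If the lower bound failed along a subsequence, the test error would be bounded there. Then (5) would hold, contradicting Theorem 6.

For attainment, let $Z_1$ and $S_1$ be the restrictions of $Z$ and $S$ to the leading $p$ eigenvectors. Put $\tau^2=\sigma^2+\sum_{k>p}t_k$. The discarded Gaussian coordinates are independent of the retained ones, so they act as additional label noise. Hence
$$\mathrm{MSE}=\tau^2+\tau^2\,\mathbb E\operatorname{tr}\big[S_1(Z_1^\top Z_1+\tau^2I)^{-1}\big].$$
By Rubio and Mestre (2011, Theorem 1), this bounded trace equals $\mathcal T+o_P(1)$. Here $\mathcal T=\operatorname{tr}[S_1(qnS_1+\tau^2I)^{-1}]$, and $q>0$ solves $1-q=q\mathcal T$. Thus the MSE is $\tau^2/q+o(1)$. Substitution shows that $\tau^2/q$ solves (3). ∎

### B.2 Proof of Proposition 8

Write $R=R_d$, so that $\sigma^2\le R\le C$. We construct a random vector $\bar\xi\in\mathcal H$ that is nearly orthogonal to every $F_l$, has inner product nearly one with $\mathbf y_0$, and has mean squared norm at most about $1/R$. The Cauchy–Schwarz inequality then gives the bound. We state the lemmas first and prove them in Section B.3.

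For $j\notin T$, let $e^T(j)\in\mathcal H^L$ represent the residuals $y_j\mathbf 1-\hat f^{\,T}(x_j)$. Put $T_j=\{0,\dots,n\}\setminus\{j\}$.

**Lemma 9 (Deleting samples).** *We have $M_i(x_0)=O_P(n^{-1/2})$. If $B\subset[n]$ has fixed size and $T=[n]\setminus B$, then $\|e^T(j)\|=O_P(1)$ and $\|e^T(j)-e^{T_j}(j)\|=o_P(1)$ for $j\in B\cup\{0\}$.*

**Lemma 10 (Concentration along the test input).** *For deterministic matrices $G$ of bounded norm, $\langle b_l-\bar b_l(z_0),Gz_0\rangle=o_P(1)$.*

Call a map $g:\mathbb R^d\to\mathbb R^d$ *gated* if $g(z)=\sum_k\omega_k(z)G_kz$, where the number of terms, the measurable scalars $\omega_k$ and the norms of the deterministic matrices $G_k$ are bounded uniformly in $d$. By (6), a gated map satisfies
$$\mathbb E\langle u,g(z)\rangle^4\le \frac{C\|u\|^4}{n^2},\qquad \|\mathbb E\, g(z)z^\top\|\le \frac Cn,\qquad \sum_{i=1}^n\langle u,g(z_i)\rangle^2\le C\|Z\|^2\|u\|^2.\tag{7}$$

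We use a small parameter $\epsilon$ and a large integer $K$, both fixed as $d\to\infty$. Constants $C$ may depend on them. Constants $C_0$ and $\varrho<1$ do not.

**Lemma 11 (Choice of weights).** *Fix a small $\epsilon>0$. Every subsequence has a further subsequence along which there are a uniformly bounded function $c$, uniformly bounded gated maps $\eta,g$, and a set $\mathcal G$ with $\mathbb P(z\notin\mathcal G)\le2\epsilon$, such that:*

1. *$\sigma c(z)+\langle\eta(z),z\rangle=1$ for all $z$.*
2. *$\langle\eta(z_0)-g(z_0),\bar b_l(z_0)\rangle=o_P(1)$ for every $l$.*
3. *Off $\mathcal G$, we have $c=1/\sigma$ and $\eta=g=0$. On $\mathcal G$,*
$$c^2+\|\eta\|^2+\frac nR\,g^\top Sg\le\frac1R+C_0\epsilon,\qquad n\,g^\top Sg\le\varrho.$$

Choose disjoint sets $I_1,\dots,I_K\subset[n]$ of size $n'=\lfloor n/K\rfloor$. Start from $D_0=0$, $\zeta_0=0$ and $\xi_0(i)=\iota_i/\sigma$. For $1\le r\le K$, define
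$$D_r=\frac n{n'}\sum_{i\in I_r}\Big(\xi_{r-1}(i)z_i^\top-\mathbb E_z[\zeta_{r-1}(z)z^\top]\Big),$$
$$\zeta_r(z)=\eta(z)-D_rg(z),\qquad \xi_r(i)=c(z_i)\iota_i+\zeta_r(z_i).$$
Here $\mathbb E_z$ integrates a fresh input only. The operator $D_r:\mathbb R^d\to\mathcal H$ involves only the inputs and the vectors $\iota_i$ indexed by $I_1\cup\dots\cup I_r$. By (7) and induction,
$$\|D_r\|\le C(1+\|Z\|)^{2r}.\tag{8}$$
Let $\bar\xi$ be the average of $\xi_K(0)$ over all choices of $(I_1,\dots,I_K)$.

**Lemma 12 (Orthogonality).** *For $0\le r\le K$ and every $l$, we have $\langle\xi_r(0),\mathbf y_0\rangle=1+o_P(1)$ and $\langle\xi_r(0),F_l\rangle=o_P(1)$.*

**Lemma 13 (Norm).** *We have $\mathbb E\|\bar\xi\|^2\le1/R+C_0(\sqrt\epsilon+\varrho^K)+o(1)$.*

*Proof of Proposition 8.* Put $e=\mathbf y_0-\sum_lw_lF_l$. Suppose that $\mathbb E\|e\|^2\le R-\tau$ along a subsequence, for some $\tau>0$. Pass to the further subsequence given by Lemma 11.

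By Lemma 12, $\langle\xi_K(0),e\rangle-1=o_P(1)$. This variable has the same law for every choice of the sets $I_r$. By (8), a single $O_P(1)$ variable bounds it for all choices. Truncating at a large constant and averaging gives $\langle\bar\xi,e\rangle=1+o_P(1)$. By Fatou's lemma and Cauchy–Schwarz,
$$1-o(1)\le\mathbb E\|e\|^2\;\mathbb E\|\bar\xi\|^2\le(R-\tau)\Big(\frac1R+C_0(\sqrt\epsilon+\varrho^K)+o(1)\Big).$$
This is false for small $\epsilon$ and large $K$. ∎

### B.3 Proof of Lemmas 9–13

#### B.3.1 Proof of Lemma 9

By exchangeability and (5), $\mathbb E\|M_i^{T_j}(x_j)\|_F^2\le C/n$ and $\|e^{T_j}(j)\|=O_P(1)$. Identity (4) gives
$$e^{T_j}(j)=e^T(j)-\sum_{i\in (B\cup\{0\})\setminus\{j\}}M_i^{T_j}(x_j)\,e^T(i),\qquad j\in B\cup\{0\}.$$
This is a linear system of fixed size for the vectors $e^T(j)$, with matrix $I+o_P(1)$. Inverting it proves the lemma. ∎

#### B.3.2 Proof of Lemma 10

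We control only two moments of $\|b_l\|$, so we use an $L^1$ substitute for the Efron–Stein inequality.

**Lemma 14 ($L^1$ Poincaré inequality).** *Let $f\in L^2$ and $w$ be real functions of $n$ independent variables. Let a superscript $j$ denote resampling the $j$th variable, and let $\mathbb E'$ average over its new value. Then*
$$\mathbb E|f-\mathbb Ef|\le4\,\mathbb E\Big(\sum_j\mathbb E'\big[(f-f^j)^2\,1\{w^j\le w\}\big]\Big)^{1/2}.$$

*Proof.* Let $\mathsf P_t$ resample each variable independently with probability $1-e^{-t}$. Put $\Gamma(h)=\sum_j\mathbb E'(h-h^j)^2$. If $\mathsf P_t^{-j}$ acts on all variables but the $j$th, then
$$\mathsf P_th-(\mathsf P_th)^j=e^{-t}\,\mathsf P_t^{-j}(h-h^j).$$
Also $e^{-t}\mathsf P_t^{-j}\le\mathsf P_t$ on nonnegative functions. Jensen's inequality therefore gives $\Gamma(\mathsf P_th)\le e^{-t}\mathsf P_t\Gamma(h)$. For $|h|\le1$, it follows that
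$$1\ge \mathsf P_t(h^2)-(\mathsf P_th)^2=\int_0^t\mathsf P_s\Gamma(\mathsf P_{t-s}h)\,ds\ge(e^t-1)\,\Gamma(\mathsf P_th).$$
Take $h=\operatorname{sign}(f-\mathbb Ef)$ and $h_t=\mathsf P_th$. Then
$$\mathbb E|f-\mathbb Ef|=\int_0^\infty\frac12\sum_j\mathbb E\big[(f-f^j)(h_t-h_t^j)\big]\,dt.$$
Take absolute values. By symmetry between the old and new values, replacing the factor $1/2$ by $1\{w^j\le w\}$ can only increase the bound. Now apply Cauchy–Schwarz to $\sum_j\mathbb E'$, and use $\int_0^\infty(e^t-1)^{-1/2}dt<4$. ∎

*Proof of Lemma 10.* Write $b=b_l$. Apply Lemma 14, conditionally on $z_0$, with $f=\langle b,Gz_0\rangle$ and $w=\|b\|$.

By (4) with $B=\{j\}$, the vector $b-b^j$ lies in the span of the $\mathbb R^d$ parts of $e^{[n]\setminus\{j\}}(j)$ and of its resampled version. This span has dimension at most $2L$ and does not depend on $z_0$. By (6), the orthogonal projection $Q_j$ onto it satisfies $\mathbb E\|Q_jGz_0\|^4\le C/n^2$.

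When $\|b^j\|\le\|b\|$, we have
$$|f-f^j|\le(1+2\|b\|)\,\min(1,\|b-b^j\|)\,\|Q_jGz_0\|.$$
Since $\mathbb E\|b\|^2\le C$, two applications of Cauchy–Schwarz give
$$\mathbb E\big|\langle b-\bar b_l(z_0),Gz_0\rangle\big|\le C\big(\mathbb E\min(1,\|b-b^1\|)^4\big)^{1/4}.$$
By Lemma 9, both $b$ and $b^1$ are within $o_P(1)$ of the vector obtained by deleting sample 1. So the right side tends to zero. ∎

#### B.3.3 Proof of Lemma 11

Put $\kappa=R/n$, $\Omega=I+\kappa S^{-1}$ and $\tilde z=\Omega^{-1/2}z$. Then $I\preceq\Omega\preceq C_0I$. Let $v_1,v_2,\dots$ be dense in the unit sphere of $\mathbb R^L$, and let $P_k$ be the orthogonal projection onto $\Omega^{1/2}U_{v_k}$. Define $\psi_k(z)\in\mathbb R^L$ by
$$\psi_k(z)_l=\big\langle(I-P_k)\tilde z,\ \Omega^{1/2}\bar b_l(z)\big\rangle.$$
By (Rank), $\langle v_k,\psi_k\rangle=0$ almost surely. By (5), $\sup_k\|\psi_k\|=O_P(1)$.

*Step 1: combining the projections.* This step is unnecessary for $L=1$, where $\psi_1=0$.

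First take any bounded deterministic sequence $(\psi_k)$ with $\langle v_k,\psi_k\rangle=0$. Its closed convex hull contains zero. Otherwise some unit vector $v$ would have $\inf_k\langle v,\psi_k\rangle>0$, whereas $\langle v,\psi_k\rangle=\langle v-v_k,\psi_k\rangle$ can be made arbitrarily small.

Fix finitely many $\psi_k$ that span all the others. A convex combination of small norm equals a linear combination of these with small coefficients. Subtracting and rescaling, we obtain, for some finite $k_0$, weights with
$$\sum_{k\le k_0}\omega_k=1,\qquad\sum_{k\le k_0}|\omega_k|\le1+\epsilon,\tag{9}$$
and $\sum_k\omega_k\psi_k=0$.

Now pass to a subsequence on which $(\psi_k(z))_{k\ge1}$ converges in law in the product topology. Almost surely, the limit is bounded and satisfies the orthogonality relations. Hence one deterministic $k_0$ works for the limit with probability greater than $1-\epsilon$.

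The minimum of $\|\sum_k\omega_k\psi_k\|$ over the compact set (9) is continuous in $\psi$. By the portmanteau theorem, there are numbers $\tau_d\to0$ such that, for large $d$, this minimum is below $\tau_d$ with probability at least $1-\epsilon$. On that event, choose $\omega(z)$ with $\|\sum_k\omega_k\psi_k\|<\tau_d$. Taking the first such point in a countable dense subset of (9) makes the choice measurable.

*Step 2: the weights.* The matrix $\mathbb E\tilde z\tilde z^\top$ has eigenvalues $t_j^2/(t_j+\kappa)$, and $P_k$ has rank at most $p$. Therefore
$$\mathbb E\|P_k\tilde z\|^2\le\sum_{j\le p}\frac{t_j^2}{t_j+\kappa}=\sigma^2+\operatorname{tr}S-R.$$
Let $\mathcal G$ be the part of the event from Step 1 on which $\|z\|^2$ and each $\|P_k\tilde z\|^2$, $k\le k_0$, are within $\epsilon$ of their means. By (6), $\mathbb P(z\notin\mathcal G)\le2\epsilon$ for large $d$. On $\mathcal G$, set
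$$Q=\sum_k\omega_kP_k,\qquad a=\Omega^{-1/2}Q\tilde z,\qquad \nu=\sigma^2+\|z\|^2-\tilde z^\top Q\tilde z .$$
By (9), the spectrum of $Q$ lies in $[-\epsilon/2,1+\epsilon/2]$, so $Q^2\preceq Q+\epsilon I$. Also $R-C_0\epsilon\le\nu\le C_0$. On $\mathcal G$, define
$$c=\sigma/\nu,\qquad \eta=(z-a)/\nu,\qquad g=\kappa S^{-1}a/\nu,$$
and use the values stated in the lemma off $\mathcal G$. The maps $\eta$ and $g$ are bounded and gated.

Property 1 holds because $\langle a,z\rangle=\tilde z^\top Q\tilde z$. For property 2, note that $\eta-g=\Omega^{1/2}(I-Q)\tilde z/\nu$ on $\mathcal G$. Thus $\langle\eta-g,\bar b_l\rangle=\sum_k\omega_k(\psi_k)_l/\nu=O(\tau_d)$.

For property 3, on $\mathcal G$ we have
$$c^2+\|\eta\|^2+\frac nRg^\top Sg=\frac{\sigma^2+\|z\|^2-2\tilde z^\top Q\tilde z+\tilde z^\top Q^2\tilde z}{\nu^2}\le\frac{\nu+C_0\epsilon}{\nu^2}\le\frac1R+C_0\epsilon .$$
Since $c$ is bounded below independently of $\epsilon$, this also gives $n\,g^\top Sg\le\varrho<1$ for small $\epsilon$. ∎

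#### B.3.4 Proof of Lemma 12

Both claims are exact for $r=0$. Assume them for $r-1$. Write $I=I_r$ and $u=g(z_0)$, and put
$$\xi_i=\xi_{r-1}(i),\qquad \zeta_i=\zeta_{r-1}(z_i),\qquad h_i=\langle z_i,u\rangle,\qquad \mu=\mathbb E_z[\zeta_{r-1}(z)z^\top]u .$$
Then $D_ru=\frac n{n'}\sum_{i\in I}(h_i\xi_i-\mu)$. By (6)–(8),
$$h_i=O_P(n^{-1/2}),\qquad \sum_{i=1}^nh_i^4=O_P(1/n),\qquad\|\mu\|=O_P(1/n),\qquad\|\xi_i\|=O_P(1).$$

Suppose $v\in\mathcal H$ does not depend on the inputs in a set $B\subset I$. Conditionally on all other inputs, the variables $\langle v,h_i\zeta_i-\mu\rangle$, $i\in B$, are independent and centered. By (6) and (7), their sum has conditional variance at most
$$C\,|B|\,\|v\|^2(1+\|D_{r-1}\|)^2/n^2.\tag{10}$$
Taking $v=z_0$ and $B=I$ gives $\langle D_ru,\mathbf y_0\rangle=o_P(1)$. With Lemma 11(1), this proves the first claim.

For the second claim, fix $l$ and put
$$\Delta_i=\langle F_l,h_i\xi_i-\mu\rangle-m_{il}h_i .$$
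We first show that $\sum_{i\in I}\Delta_i=o_P(1)$.

*Step 1: one block.* Let $B\subset I$ have fixed size $q$, and put $T=[n]\setminus B$. For $i,j\in B$ and every $l'$, we claim that
$$\langle e^T(j)_{l'},\xi_i\rangle=1\{i=j\}+o_P(1).\tag{11}$$
For $i=j$, interchange samples $0$ and $i$ in the induction hypothesis. Neither is used by $D_{r-1}$, so we get $\langle e^{T_i}(i)_{l'},\xi_i\rangle=1+o_P(1)$. Lemma 9 lets us replace $T_i$ by $T$. For $i\ne j$, the vector $e^T(j)_{l'}$ is orthogonal to $\iota_i$, does not depend on $z_i$, and has norm $O_P(1)$. By (7), its inner product with $\xi_i$ is $O_P(n^{-1/2})$. This proves (11).

Let $F'$ represent $\hat f_l^{\,T}(x_0)$. By (4),
$$F_l=F'+\sum_{j\in B}\sum_{l'}M_j(x_0)_{ll'}\,e^T(j)_{l'}.$$
Lemma 9 and (11) give $\|F_l-F'\|=o_P(1)$ and
$$\langle F_l,\xi_i\rangle=\langle F',\zeta_i\rangle+m_{il}+o_P(n^{-1/2}),\qquad i\in B.$$
Therefore
$$\sum_{i\in B}\Delta_i=\sum_{i\in B}\langle F',h_i\zeta_i-\mu\rangle+o_P(1/n).$$
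Apply (10) with $v=F'$. We have $\|F'\|=\|F_l\|+o_P(1)$, and $\|F_l\|$ does not depend on $q$. By Chebyshev's inequality, for each $\tau\in(0,1)$ we can therefore fix $q$ so that, for large $d$,
$$\mathbb P\Big(\Big|\sum_{i\in B}\Delta_i\Big|>\frac{\tau q}n\Big)\le\tau^2.\tag{12}$$

*Step 2: all blocks.* Split $I$ into blocks of size $q$ and fewer than $q$ leftover indices. Call a block bad if the event in (12) occurs. All blocks have the same probability of being bad. By Markov's inequality, with probability at least $1-\tau$, the set $I'$ of bad or leftover indices has size at most $2\tau n$.

The other blocks contribute at most $\tau$ in total. By Hölder's inequality,
$$\sum_{i\in I'}|\Delta_i|\le\Big(|I'|\sum_{i\in I}h_i^4\Big)^{1/4}\Big(\sum_{i\in I}\big(\langle F_l,\xi_i\rangle-m_{il}\big)^2\Big)^{1/2}+|I'|\,\|F_l\|\,\|\mu\|.$$
By (5), (7) and (8), the sum of squares is $O_P(1)$. So the right side is at most $\tau^{1/4}$ times an $O_P(1)$ variable that does not depend on $\tau$ or $q$. As $\tau$ is arbitrary, $\sum_{i\in I}\Delta_i=o_P(1)$.

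*Step 3: from $I$ to the full sample.* The variables $m_{il}h_i$, $i\in[n]$, are exchangeable. Hence the law of
$$\frac n{n'}\sum_{i\in I}m_{il}h_i-\sum_{i=1}^nm_{il}h_i$$
is unchanged if $I$ is replaced by a uniformly random set of size $n'$. Given the inputs, the difference is then centered, with variance at most $(n/n')\max_ih_i^2\sum_im_{il}^2=o_P(1)$.

Since $\sum_im_{il}h_i=\langle b_l,g(z_0)\rangle$, we conclude that
$$\langle\xi_r(0),F_l\rangle=\langle b_l,\eta(z_0)-g(z_0)\rangle+o_P(1).$$
The map $\eta-g$ is gated, so Lemma 10 lets us replace $b_l$ by $\bar b_l(z_0)$. Lemma 11(2) finishes the proof. ∎

#### B.3.5 Proof of Lemma 13

Put
$$N_i=g(z_i)z_i^\top-\mathbb E\,gz^\top,\qquad J_i=c(z_i)\iota_iz_i^\top+\eta(z_i)z_i^\top-\mathbb E\,\eta z^\top.$$
For $r\ge2$, we have $D_r=\frac n{n'}\sum_{i\in I_r}(J_i-D_{r-1}N_i)$. Expanding $D_K$ and averaging over the sets gives
$$\bar D=\sum_{r=1}^K\frac{(-1)^{r-1}\,n^r}{n(n-1)\cdots(n-r+1)}\sum_{i_1,\dots,i_r\text{ distinct}}\Xi_{\mathbf i},\qquad \Xi_{\mathbf i}=J_{i_r}N_{i_{r-1}}\cdots N_{i_1}.$$
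When $r=K$, the factor $J_i$ is to be read as $\iota_iz_i^\top/\sigma$. The scalar coefficients tend to $\pm1$.

The $\mathbb R^d$ block of $\bar D$ is centered, and $\bar D$ is independent of $z_0$. Thus
$$\mathbb E\|\bar\xi\|^2=\mathbb E\big[c^2+\|\eta\|^2+g^\top\mathbb E[\bar D^\top\bar D]\,g\big].\tag{13}$$
We evaluate $\mathbb E\,\Xi_{\mathbf i}^\top\Xi_{\mathbf j}$ in three cases.

*Different index sets.* Some index occurs in only one of the two paths. Its $\iota$ part, if present, is orthogonal to the range of the other path. The rest of its factor is centered. So the expectation vanishes.

*Identical paths.* For $A\succeq0$, we have
$$\mathbb EN_i^\top AN_i\preceq\mathbb E[(g^\top Ag)zz^\top],\qquad \mathbb EJ_i^\top J_i\preceq\mathbb E[(c^2+\|\eta\|^2)zz^\top].$$
Integrate the indices in the order $i_r,\dots,i_1$. These terms then sum to at most $(1+o(1))H_K$, where
$$H_1=nS/\sigma^2,\qquad H_{r+1}=n\,\mathbb E\big[(c^2+\|\eta\|^2+g^\top H_rg)\,zz^\top\big].$$

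*The same set in different orders.* Let $k$ be the largest position with $i_k\ne j_k$, and integrate out the common indices above $k$. For a unit vector $u$, what remains is
$$\mathbb E\langle N_{i_k}\cdots N_{i_1}u,\ A\,N_{j_k}\cdots N_{j_1}u\rangle,$$
where $A$ is deterministic and $\|A\|\le Cn^{k-r}$. If $k=r$, the $\iota$ parts drop out, $A=I$, and the two leftmost factors have $\eta$ in place of $g$.

Expand the products, writing each centering term as an expectation over a new independent input. Each of the $4^k$ terms has the form
$$\pm\,\mathbb E\big[\chi\chi'\langle g(z),Ag(z')\rangle\big],$$
where $z$ and $z'$ are distinct independent inputs. Each of $\chi$ and $\chi'$ is a product
$$\langle z^{(k)},g(z^{(k-1)})\rangle\cdots\langle z^{(2)},g(z^{(1)})\rangle\langle z^{(1)},u\rangle$$
along $k$ distinct independent inputs. Since $g$ is bounded, integrating $z^{(k)},\dots,z^{(1)}$ in turn gives $\|\chi\|_{L^4}\le Cn^{-k/2}$. By (7), the remaining factor has $L^2$ norm at most $C\|A\|n^{-1/2}$.

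By Hölder's inequality, each pair of paths contributes $O(n^{-r-1/2})$. There are at most $r!\,n^r$ such pairs. Combining the three cases, we obtain $\mathbb E\bar D^\top\bar D\preceq H_K+o(1)I$.

It remains to bound $H_K$. Suppose $H_r\preceq(1/R+s_r)nS$, which holds for $r=1$ with $s_1=\sigma^{-2}$. By Lemma 11(3), the weight $c^2+\|\eta\|^2+g^\top H_rg$ is at most $1/R+C_0\epsilon+\varrho s_r$ on $\mathcal G$. Off $\mathcal G$ it equals $\sigma^{-2}$. By (6) and Cauchy–Schwarz,
$$\mathbb E[1\{z\notin\mathcal G\}zz^\top]\preceq C_0\sqrt\epsilon\,S.$$
So we may take $s_{r+1}=\varrho s_r+C_0\sqrt\epsilon$, which gives $\varrho s_K\le C_0(\sqrt\epsilon+\varrho^K)$. Using the same bound on the weight in (13) proves the lemma. ∎

### B.4 Proof of Theorem 3 and Corollary 4

*Proof of Theorem 3.* First let $(\phi,\Lambda)$ be deterministic. Let $U$ be the range of $\mathbb E[\bar b\,\bar b^\top]$. It has dimension at most $p$ by Section B.1. Take any $W$ with $WW^\top=I_p$ whose row space contains $U$.

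The label weights of $\hat f_W$ depend only on the vectors $Wz_j$. For isotropic Gaussian inputs, these are independent of the centered vectors $(I-W^\top W)z_i$. So the mean vector $\bar b$ of $\hat f_W$ also lies in the row space of $W$. The pair $(\hat f,\hat f_W)$ is therefore a residual-driven family that satisfies (5) and (Rank).

By rotation invariance and (2), $\mathrm{MSE}(\hat f_W)=R_d+o(1)$. Put
$$A_d=\mathbb E\big[(y_0-\hat f_W(x_0))(\hat f(x_0)-\hat f_W(x_0))\big].$$
For each fixed $t\in\mathbb R$, Proposition 8 applied to $\hat f_W+t(\hat f-\hat f_W)$ gives
$$-2tA_d+t^2\,\mathbb E(\hat f(x_0)-\hat f_W(x_0))^2\ge-o(1).$$
The last expectation is bounded. Taking small $t$ of both signs shows that $A_d\to0$. Expanding $\mathrm{MSE}(\hat f)$ around $\hat f_W$ then proves the identity.

This argument applies to every deterministic sequence. It is therefore uniform over networks with a given bound on the test error, and over the admissible $W$. For a random initialization, the conditional value of $A_d$ is bounded in $L^2$ by Cauchy–Schwarz. It tends to zero in probability by this uniformity and Markov's inequality. Hence its mean tends to zero. ∎

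*Proof of Corollary 4.* Choose $W$ uniformly among the admissible matrices. Replacing $\phi$ by $\phi\circ O$ replaces $U$ by $O^\top U$. So the law of $W$ is invariant under right rotations, which means that $W$ is Haar distributed.

Include the auxiliary randomness in the initialization. This leaves the components of $\hat f$ unchanged. The eight operators $\Pi_a$ are mutually orthogonal projections that sum to the identity. By the triangle inequality,
$$\sum_a\Big(\sqrt{V_a(\hat f)}-\sqrt{V_a(\hat f_W)}\Big)^2\le\sum_a\|\Pi_a(\hat f-\hat f_W)\|_{L^2}^2=\mathbb E(\hat f(x_0)-\hat f_W(x_0))^2 .$$
Since $V_a(\hat f_W)\to V_a^*$, Theorem 3 finishes the proof. ∎

### B.5 Proof of Proposition 7

Let $\hat\theta$ be the posterior mean of $\theta$ given all training inputs and labels. This is tuned ridge regression on all $d$ coordinates, so its test error tends to $R(1,\delta)$. By orthogonality, $\mathbb E\|\hat\theta\|^2\to\alpha^2+\sigma^2-R(1,\delta)$, and every predictor satisfies
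$$\mathrm{MSE}(\hat f)=R(1,\delta)+\mathbb E(\hat f(x_0)-x_0^\top\hat\theta)^2+o(1).$$

By invariance under signed permutations, $\mathbb E\hat\theta\hat\theta^\top$ is a multiple of the identity. The $d$ coordinate functions are orthonormal in $L^2$. The square-integrable functions in the span of $\phi$ form a space of dimension at most $p$. Hence the middle term is at least $(1-p/d)\,\mathbb E\|\hat\theta\|^2$, which gives the lower bound.

For attainment, let the first $p-1$ features be coordinates of $x$, and let the last be a Borel injection $\mathbb R^d\to\mathbb R$. The rule recovers the training inputs from $\Phi$ and computes $\hat\theta$. It outputs the corresponding $p-1$ coordinates of $\hat\theta$, followed by a zero.

For $\pm1$ entries, a Haar matrix $W$ is almost surely injective on $\{\pm1\}^d$. So $\phi(x)=Wx$ already determines the inputs, and the rule can output $W\hat\theta$. Lin and Dobriban note, after their Theorem 8, that this is the optimal readout when the inputs are available.

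Finally, (2) is strictly concave in $\pi$ and equals $\alpha^2+\sigma^2$ at $\pi=0$. This gives the strict inequality. ∎
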